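\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ds}{\displaystyle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{An Elementary Proof of the Scaling Laws\\ for Nesterov Acceleration in Quadratic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a quadratic problem with a power-law spectrum, the error of Nesterov acceleration has an explicit asymptotic equivalent, with three regimes determined by the spectral dimension. The proof by \citet{bach} controls oscillations through van der Corput's higher-derivative estimate for exponential sums. We give a self-contained proof that replaces this estimate by Taylor's formula and a short induction starting from the geometric series. The oscillating terms are averaged over well-chosen blocks of eigenvalues, after which all three regimes follow from dominated convergence in a single integral. Combined with classical formulas for Gegenbauer polynomials, the same argument establishes the equivalents that Bach conjectured for general momentum parameters.
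\end{abstract}

\section{Introduction}

Scaling laws describe the error of an algorithm after $k$ iterations through an asymptotic equivalent, including its constant. For quadratic objectives, the error is a sum over the eigenvalues of the Hessian. For gradient descent, neighboring terms are close and the sum behaves like an integral. With momentum, the terms oscillate, and one has to rule out that the oscillations line up at some iterations.

This paper concerns the main acceleration result of \citet[Proposition~9]{bach}. For a power-law spectrum with spectral dimension $\omega$, it states that the method of \citet{nesterov}, with the momentum of \citet{flammarion}, has an error equivalent to an explicit multiple of
$$
k^{-2\omega} \ \mbox{ if } \omega<1, \qquad k^{-2}\log k \ \mbox{ if } \omega=1, \qquad k^{-\omega-1} \ \mbox{ if } \omega>1 .
$$
Related rates are known for spectral measures with a density \citep{paquette,cunha}, and as upper bounds under source conditions \citep{kindermann}. Neither setting requires cancellation between discrete eigenvalues.

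The only earlier proof that we know of is in \citet[Appendix~B]{bach}. For $\omega\ge1$, it truncates the sum, cuts the rest into dyadic ranges, applies the higher-derivative van der Corput estimate \citep[Theorem~2.9]{graham} on each range, restores the weights by partial summation, and removes the truncation in a second limit. This is done once for $\omega>1$ and once for $\omega=1$.

We start from the same series, but replace each oscillating factor by its weighted average over a short block of indices. This leaves the sum exactly unchanged. It is then enough that the averages converge \emph{pointwise} to $1/2$, with no rate, and this is elementary for blocks of the right length.

\paragraph{Contributions and paper outline.}
\begin{itemize}
\item In Section~\ref{sec:exp}, we prove in a few lines the only exponential-sum bound that we need.
\item In Section~\ref{sec:nest}, we prove Bach's result, for the full range of parameters and with the same constants. No external result beyond standard calculus and integration is used.
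\item In Section~\ref{sec:ext}, we apply the same argument to a general momentum parameter $\rho>0$, which proves Conjecture~11 of \citet{bach}. The main proof does not depend on this part.
\end{itemize}

\section{Review of exponential sums}
\label{sec:exp}

The following lemma is the easiest case of the squaring argument of \citet{weyl}. The leading coefficient is assumed so small that its rational approximations play no role. We write $\ii^2=-1$.

\begin{lemma}[Polynomial phases]
\label{lemma:weyl}
Let $P$ be a real polynomial of degree $r\ge1$ and $N$ a positive integer, and assume that $T=|P^{(r)}|N^r$ satisfies $T\le N$. Then, for any set $I$ of at most $N$ consecutive integers,
$$
\Big|\sum_{j\in I}e^{\ii P(j)}\Big|\le 5N\,T^{-1/2^r}.
$$
\end{lemma}

\begin{proof}
Call the sum $S$. If $r=1$, it is geometric with $|P'|=T/N\le1$, so $|S|\le 1/|\sin(P'/2)|\le\pi N/T$. Multiplying by $|S|\le N$ gives $|S|^2\le\pi N^2/T$.

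If $r\ge2$, let $\varepsilon=1/2^{r-1}\le1/2$. For $1\le h<N$, the polynomial $P(\cdot+h)-P$ has degree $r-1$, and its parameter is $hT/N\le N$. Expanding the square and using induction,
$$
|S|^2\le N+2\sum_{h=1}^{N-1}\Big|\sum_{j\in I\cap(I-h)}e^{\ii(P(j+h)-P(j))}\Big|
\le N+10N\sum_{h=1}^{N-1}\Big(\frac{hT}{N}\Big)^{-\varepsilon}\le 21N^2T^{-\varepsilon},
$$
because $\sum_{h=1}^{N-1}(h/N)^{-\varepsilon}\le N\int_0^1y^{-1/2}dy=2N$ and $T^\varepsilon\le N$.
\end{proof}

\paragraph{Link with smooth phases.}
Replacing a smooth phase by its Taylor polynomial on short intervals is a classical device of Weyl, Hardy and Littlewood \citep[see][Chapter~V]{titchmarsh}. We will pick intervals on which the last Taylor term is large while the remainder is small, as is done in the study of Hardy field sequences \citep{frantzikinakis,tsinas}.

\section{Nesterov acceleration}
\label{sec:nest}

Let $H$ be the Hessian of a quadratic function on a Hilbert space, $\gamma>0$ the stepsize, and $\theta_k$ the deviation of the $k$-th iterate from the optimum. Starting from $\theta_1=\theta_0$, the algorithm is
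\begin{equation}
\label{eq:rec}
\theta_{k+1}=(\mathrm{Id}-\gamma H)\Big[\theta_k+\Big(1-\frac{2}{k+1}\Big)(\theta_k-\theta_{k-1})\Big],\qquad k\ge1 .
\end{equation}
We work with the power-law model of \citet{bach}:
\begin{itemize}
\item[\textbf{(A)}] The operator $\gamma H$ has an orthonormal eigenbasis $(u_j)_{j\ge1}$ with eigenvalues $\lambda_j=\gamma L j^{-\alpha}$, and $\langle\theta_0,u_j\rangle=\Delta j^{-\beta/2}$, where $\alpha>0$, $\beta>1-\alpha$, $\gamma L\in(0,1)$ and $\Delta\neq0$.
\end{itemize}
The recursion is read coordinate by coordinate, so $\theta_0$ may have infinite norm. The error, the spectral dimension and the associated constant are
$$
f_k=\frac12\langle\theta_k,H\theta_k\rangle=\frac1{2\gamma}\sum_{j\ge1}\lambda_j\langle\theta_k,u_j\rangle^2,
\qquad \omega=\frac{\beta-1}{\alpha}+1>0,
\qquad c=\frac{L\Delta^2}{2\alpha(\gamma L)^\omega}.
$$

\paragraph{Closed form.}
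As noticed by \citet{flammarion}, $\xi_k=k\theta_k$ satisfies $\xi_{k+1}=(\mathrm{Id}-\gamma H)(2\xi_k-\xi_{k-1})$, with $\xi_0=0$ and $\xi_1=\theta_0$. Let $\phi_j=\arcsin\sqrt{\lambda_j}$. Along $u_j$, the characteristic roots are $e^{\pm\ii\phi_j}\cos\phi_j$, so
$\langle\xi_k,u_j\rangle=\langle\theta_0,u_j\rangle(\cos\phi_j)^{k-1}\sin(k\phi_j)/\sin\phi_j$. Therefore
\begin{equation}
\label{eq:series}
k^2f_k=\frac{\Delta^2}{2\gamma}\sum_{j\ge1}w_js_j,
\qquad w_j=j^{-\beta}(1-\lambda_j)^{k-1},\qquad s_j=\sin^2(k\phi_j).
\end{equation}
Here and below, the dependence on $k$ is left implicit, and limits are taken as $k\to+\infty$.

\paragraph{Block averages.}
Let $r=\lceil\alpha\rceil$ and $t(x)=k\sqrt{\gamma L}\,x^{-\alpha/2}$, so that $t(j)=k\sqrt{\lambda_j}$. We cut the positive integers into consecutive blocks, giving the block that starts at $m$ the length
$$
N=\lceil m/Q^2\rceil,\qquad\mbox{where } Q=\max\{1,t(m)\}^{1/(2r+1)} .
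$$
This length is chosen so that, when $Q$ is large, the Taylor terms of $t$ of degrees $r$ and $r+1$ have orders $Q$ and $1/Q$ on the block. For $n$ in a block $I$, define
$$
\bar s_n=\frac{\sum_{j\in I}w_js_j}{\sum_{j\in I}w_j}.
$$
Replacing $s$ by $\bar s$ does not change the sum in Eq.~\eqref{eq:series}. Since $N\le m$, two indices in a block differ by a factor of at most $2$. Together with $|\sin k\phi|\le k|\sin\phi|$, this gives
\begin{equation}
\label{eq:sbound}
0\le s_n,\bar s_n\le\min\{1,2^\alpha k^2\lambda_n\}.
\end{equation}

\begin{lemma}[Convergence of block averages]
\label{lemma:block}
If $n=n(k)$ satisfies $k\lambda_n=O(1)$ and $k^2\lambda_n\to+\infty$, then $\bar s_n\to1/2$.
\end{lemma}

\begin{proof}
Let $I=\{m,\dots,m+N-1\}$ be the block containing $n$. As $t(m)\ge t(n)\to+\infty$, we have $Q\to+\infty$, and $t(m)=Q^{2r+1}$ for large $k$. Since $0\le j-m<m/Q^2$ for $j\in I$, we have $j/m\to1$ uniformly on $I$. In particular $k\lambda_m=O(1)$ and $m\to+\infty$, and, uniformly on $I$,
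$$
w_j\sim m^{-\beta}e^{-k\lambda_m},\qquad k\phi_j=t(j)+O(k\lambda_m^{3/2})=t(j)+o(1).
$$
As $s_j=\frac12-\frac12\cos(2k\phi_j)$, it thus suffices to show that
\begin{equation}
\label{eq:cancel}
\frac1N\sum_{j\in I}e^{2\ii t(j)}\to0 .
\end{equation}
Let $P$ be the Taylor polynomial of degree $r$ of $2t$ at $m$. For each $q$, we have $|t^{(q)}(x)|=C_q\,t(x)/x^q$, with $C_q>0$ depending only on $q$ and $\alpha$. Hence, on $I$,
$$
|2t(j)-P(j)|\le C_{r+1}\,t(m)\,Q^{-2(r+1)}=C_{r+1}/Q\to0 .
$$
Moreover, $t(m)=k\lambda_m/\sqrt{\lambda_m}=O(m^{\alpha/2})$ and $r\ge\alpha$ imply $Q=O(m^{1/4})$. Thus $N\sim m/Q^2$, and
$$
T=|P^{(r)}|N^r=2C_r\,t(m)(N/m)^r\sim2C_rQ\to+\infty,\qquad T/N=O(Q^3/m)\to0 .
$$
Lemma~\ref{lemma:weyl} applies for large $k$, and gives Eq.~\eqref{eq:cancel}.
\end{proof}

The main result now follows. \citet{bach} states it for $a_k/k^2$ with $a_k=(k+1)^2f_{k+1}$, which is an equivalent formulation.

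\begin{proposition}[Nesterov acceleration]
\label{prop:main}
Under \textbf{(A)}, the iteration in Eq.~\eqref{eq:rec} satisfies
$$
f_k\sim\begin{cases}
\ds c\,2^{1-2\omega}\frac{\Gamma(\omega)\Gamma(1-\omega)}{\Gamma(3-2\omega)}\cdot\frac1{k^{2\omega}}&\mbox{if }\omega\in(0,1),\\[.35cm]
\ds\frac c2\cdot\frac{\log k}{k^2}&\mbox{if }\omega=1,\\[.35cm]
\ds\frac c2\,\Gamma(\omega-1)\cdot\frac1{k^{\omega+1}}&\mbox{if }\omega>1.
\end{cases}
$$
\end{proposition}

\begin{proof}
Write the sum in Eq.~\eqref{eq:series} as $\int_1^{+\infty}w_ns_n\,dx$ with $n=\lfloor x\rfloor$, and substitute $\lambda=\gamma Lx^{-\alpha}$. Since $\frac{\Delta^2}{2\gamma}x^{-\beta}|dx|=c\lambda^{\omega-2}|d\lambda|$, we obtain
\begin{equation}
\label{eq:int}
k^2f_k=c\int_0^{+\infty}Ws_n\,\lambda^{\omega-2}d\lambda=c\int_0^{+\infty}W\bar s_n\,\lambda^{\omega-2}d\lambda,
\qquad W=\Big(\frac xn\Big)^\beta(1-\lambda_n)^{k-1},
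\end{equation}
where $x$, $n$ and $W$ are functions of $\lambda$, and the integrands are set to zero for $\lambda>\gamma L$. From $n\le x<2n$ we get $\lambda\le\lambda_n\le2^\alpha\lambda$. With Eq.~\eqref{eq:sbound}, this gives a constant $C$, independent of $k$ and $\lambda$, such that
\begin{equation}
\label{eq:dom}
0\le Ws_n,\ W\bar s_n\le Ce^{-k\lambda}\min\{1,k^2\lambda\}.
\end{equation}
Furthermore, if $k\lambda=O(1)$, then $x/n\to1$, so that $\lambda_n\sim\lambda$ and $W\sim e^{-k\lambda}$. In each regime, we change variable in Eq.~\eqref{eq:int} and apply dominated convergence, with the domination supplied by Eq.~\eqref{eq:dom}.

\medskip\noindent\textbf{Case $\omega>1$.} Set $\lambda=v/k$. For fixed $v>0$, $W\bar s_n\to e^{-v}/2$ by Lemma~\ref{lemma:block}, and $W\bar s_n\le Ce^{-v}$. Hence
$$
k^{\omega+1}f_k=c\int_0^{+\infty}W\bar s_n\,v^{\omega-2}dv\to\frac c2\,\Gamma(\omega-1).
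$$

\noindent\textbf{Case $\omega=1$.} Set $\lambda=k^{-v}$. Then $W\bar s_n$ tends to $1/2$ for $v\in(1,2)$ by Lemma~\ref{lemma:block}, and to $0$ for $v\notin[1,2]$ by Eq.~\eqref{eq:dom}. It is at most $C\min\{1,2^{2-v}\}$ for $k\ge2$. Hence
$$
\frac{k^2f_k}{\log k}=c\int_0^{+\infty}W\bar s_n\,dv\to\frac c2 .
$$

\noindent\textbf{Case $\omega\in(0,1)$.} Set $\lambda=v^2/k^2$. Then $W\to1$, $k\phi_n\to v$, and $Ws_n\le C\min\{1,v^2\}$. Hence
$$
k^{2\omega}f_k=2c\int_0^{+\infty}Ws_n\,v^{2\omega-3}dv\to2c\int_0^{+\infty}v^{2\omega-3}\sin^2v\,dv .
$$
To evaluate this classical integral, insert $\Gamma(3-2\omega)v^{2\omega-3}=\int_0^{+\infty}y^{2-2\omega}e^{-vy}dy$ and integrate first in $v$, using $\int_0^{+\infty}e^{-vy}\sin^2v\,dv=\frac{2}{y(y^2+4)}$. The limit becomes
$$
\frac{2c}{\Gamma(3-2\omega)}\int_0^{+\infty}\frac{2y^{1-2\omega}}{y^2+4}\,dy
=\frac{c\,2^{1-2\omega}}{\Gamma(3-2\omega)}\int_0^{+\infty}\frac{z^{-\omega}}{1+z}\,dz
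=c\,2^{1-2\omega}\frac{\Gamma(\omega)\Gamma(1-\omega)}{\Gamma(3-2\omega)},
$$
by the substitution $z=y^2/4$ and Euler's Beta integral.
\end{proof}

The argument compares with that of \citet[Appendix~B]{bach} as follows:
\begin{itemize}
\item The series in Eq.~\eqref{eq:series} is the same. The case $\omega<1$, which needs no cancellation, is Bach's Riemann-sum argument. The simplification concerns the two hard cases, $\omega=1$ and $\omega>1$.
\item The estimate cited there is built on the Kusmin--Landau inequality, the second-derivative test, and an iteration of the Weyl--van der Corput inequality \citep[Chapter~2]{graham}. Lemma~\ref{lemma:weyl} and Taylor's formula replace this whole chain.
\item Block averaging is exact, so there is no truncation, partial summation or iterated limit. The logarithmic case is as short as the others: its constant is $c/2$ times the length of the interval $(1,2)$ of exponents for which a mode oscillates but is not yet damped.
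\end{itemize}

\subsection{Extended analysis}
\label{sec:ext}

For a real parameter $\rho>0$, consider, again with $\theta_1=\theta_0$,
\begin{equation}
\label{eq:recrho}
\theta_{k+1}=(\mathrm{Id}-\gamma H)\Big[\theta_k+\Big(1-\frac{2\rho}{k+2\rho-1}\Big)(\theta_k-\theta_{k-1})\Big],\qquad k\ge1,
\end{equation}
which is Eq.~\eqref{eq:rec} when $\rho=1$. \citet{kindermann} expressed these iterates with Gegenbauer polynomials. These polynomials oscillate like a shifted sine, so the same blocks and changes of variable apply (see the proof in Appendix~\ref{app:rho}).

\begin{proposition}[Nesterov acceleration, $\rho>0$]
\label{prop:rho}
Let $A=2^{1-\rho}\Gamma(2\rho)/\Gamma(\rho)$. Under \textbf{(A)}, the iteration in Eq.~\eqref{eq:recrho} satisfies
$$
f_k\sim\frac{cA^2}{2}\cdot\begin{cases}
\ds\frac{\sqrt\pi\,\Gamma(\omega)\Gamma(\rho-\omega)}{\Gamma(\rho+\frac12-\omega)\Gamma(2\rho-\omega)}\cdot\frac1{k^{2\omega}}&\mbox{if }\omega\in(0,\rho),\\[.4cm]
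\ds\frac{\log k}{k^{2\rho}}&\mbox{if }\omega=\rho,\\[.35cm]
\ds\Gamma(\omega-\rho)\cdot\frac1{k^{\omega+\rho}}&\mbox{if }\omega>\rho.
\end{cases}
$$
\end{proposition}

These are the equivalents of \citet[Conjecture~11]{bach}, including for non-integer $\rho$. The first constant takes the form given there after using the duplication formula
$\Gamma(2\rho-\frac12-\omega)\Gamma(2\rho-\omega)=2^{2-4\rho+2\omega}\sqrt\pi\,\Gamma(4\rho-1-2\omega)$.

\section{Conclusion}

We have derived the scaling laws of Nesterov acceleration from one local fact: the oscillating factor has mean close to $1/2$ on short blocks of eigenvalues. Two questions remain:
\begin{itemize}
\item Dominated convergence provides no error term. Finding the true size of the residual oscillations would call for sharper exponential-sum bounds.
\item Lemma~\ref{lemma:block} uses the derivatives of $x\mapsto x^{-\alpha/2}$ up to order $\lceil\alpha\rceil+1$. It would be useful to know how much of this regularity of the spectrum is needed.
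\end{itemize}

\appendix

\section{Proof of Proposition~\ref{prop:rho}}
\label{app:rho}

\paragraph{Closed form.}
Let $R_k$ be the Gegenbauer polynomial of degree $k$ and index $\rho$, normalized by $R_k(1)=1$. Thus $R_0=1$, $R_1(y)=y$, and, for $k\ge2$,
$$
(k+2\rho-1)R_k(y)=2(k+\rho-1)\,yR_{k-1}(y)-(k-1)R_{k-2}(y).
$$
Multiplying by $y^k$, taking $y=\cos\phi_j$ and comparing with Eq.~\eqref{eq:recrho}, we get by induction
$\langle\theta_k,u_j\rangle=\langle\theta_0,u_j\rangle(\cos\phi_j)^{k-1}R_{k-1}(\cos\phi_j)$ for $k\ge1$, as in \citet[Theorem~1]{kindermann}. With $g_k(\phi)=(k\sin\phi)^\rho R_{k-1}(\cos\phi)$, Eq.~\eqref{eq:series} is replaced by
$$
k^{2\rho}f_k=\frac{\Delta^2}{2\gamma}\sum_{j\ge1}w_js_j,\qquad
w_j=j^{-\beta}\lambda_j^{1-\rho}(1-\lambda_j)^{k-1},\qquad s_j=g_k(\phi_j)^2 .
$$

\paragraph{Classical formulas.}
We use three results of \citet[Theorems~7.33.1, 8.1.1 and 8.21.13]{szego}, for Jacobi polynomials with both parameters equal to $\rho-\frac12$. Noting that $A=2^\rho\Gamma(\rho+\frac12)/\sqrt\pi$, they read in our normalization:
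\begin{itemize}
\item[(i)] $|R_k|\le1$ on $[-1,1]$.
\item[(ii)] If $k\phi\to v>0$, then $g_k(\phi)\to A\sqrt{\pi v/2}\,J_{\rho-1/2}(v)$, where $J_\nu$ is the Bessel function.
\item[(iii)] $g_k(\phi)=A\cos\big((k-1+\rho)\phi-\rho\pi/2\big)+O\big(1/(k\sin\phi)\big)$, uniformly for $1/k\le\phi\le\pi/2$.
\end{itemize}
We also use the Weber--Schafheitlin integral \citep[Section~13.41]{watson}: for $0<p<2\nu+1$,
\begin{equation}
\label{eq:ws}
\int_0^{+\infty}J_\nu(v)^2v^{-p}dv=\frac{\Gamma(\frac p2)\,\Gamma(\nu+\frac{1-p}2)}{2\sqrt\pi\,\Gamma(\frac{1+p}2)\,\Gamma(\nu+\frac{1+p}2)} .
\end{equation}

\paragraph{Block averages.}
Define $\bar s_n$ from the new $w_j$ and $s_j$, with the same blocks as before. Under the assumptions of Lemma~\ref{lemma:block}, the weights are still uniformly equivalent to $w_m$ on the block containing $n$. On that block, $\phi_j\to0$ and $k\sin\phi_j\to+\infty$ uniformly, so (iii) gives
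$$
s_j=\frac{A^2}2\big[1+\cos(2t(j)-\rho\pi)\big]+o(1).
$$
Eq.~\eqref{eq:cancel} then shows that $\bar s_n\to A^2/2$.

\paragraph{Equivalents.}
The substitution that led to Eq.~\eqref{eq:int} now gives
$$
k^{2\rho}f_k=c\int_0^{+\infty}Ws_n\,\lambda^{\omega-\rho-1}d\lambda=c\int_0^{+\infty}W\bar s_n\,\lambda^{\omega-\rho-1}d\lambda .
$$
Here $W$ has the extra factor $(\lambda_n/\lambda)^{1-\rho}$, which is bounded and tends to $1$ as $\lambda\to0$. Using (i) when $k^2\lambda_j\le1$ and (iii) otherwise, $s_j=O(\min\{1,(k^2\lambda_j)^\rho\})$ uniformly. Hence Eq.~\eqref{eq:dom} holds with right-hand side $Ce^{-k\lambda}\min\{1,(k^2\lambda)^\rho\}$, and dominated convergence applies as before:
\begin{itemize}
\item If $\omega>\rho$, setting $\lambda=v/k$ gives $k^{\omega+\rho}f_k\to\frac12cA^2\,\Gamma(\omega-\rho)$.
\item If $\omega=\rho$, setting $\lambda=k^{-v}$ gives $k^{2\rho}f_k/\log k\to\frac12cA^2$.
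\item If $\omega<\rho$, setting $\lambda=v^2/k^2$ and using (ii) gives $k^{2\omega}f_k\to\pi cA^2\int_0^{+\infty}J_{\rho-1/2}(v)^2v^{2\omega-2\rho}dv$. Eq.~\eqref{eq:ws} with $\nu=\rho-\frac12$ and $p=2\rho-2\omega$ yields the stated constant. \qed
\end{itemize}

\end{document}
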